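\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CC}{\mathcal{C}^\cap_\infty}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\h}{h_{\mathrm{fin}}}
\newcommand{\cd}{\mathsf{CDim}}
\newcommand{\nbd}{\mathsf{NBDim}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\twr}{\mathsf{twr}}

\title{A Short Proof of the Characterization of\\ Private Uniform Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ye proved that a language class can be uniformly generated under approximate differential privacy exactly when its closure dimension and its nested branching dimension are finite. We give a short proof of this theorem, together with both of its sample complexity bounds. For the lower bound, an averaging argument shows that any random infinite set can be evaded at a proportional loss in rank. This produces a chain of sets on which one application of Ramsey's theorem contradicts privacy, with no reduction to binary trees and no fingerprinting codes. For the upper bound, a single induction replaces the profiles of the original proof and their total order. Both bounds improve slightly. The only result we use without proof is the Erd\H{o}s--Rado bound on Ramsey numbers.
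\end{abstract}

\section{Introduction}

In language generation~\cite{KM24}, an algorithm is shown members of an unknown infinite set, the target language, and has to name further members. The target is known to lie in a class $\C$. Generation is \emph{uniform} if one sample size works for all targets in $\C$. Raman, Li, and Tewari~\cite{RLT25} showed that this is possible exactly when the closure dimension $\cd(\C)$ is finite.

Wang and Ye~\cite{WY26} determined what changes when the generator must also be differentially private~\cite{DMNS06}: a second parameter, their nested branching dimension $\nbd(\C)$, has to be finite as well. It is the largest depth of a tree of nested infinite intersections of languages in which the children of each internal node share only finitely many points.

The statement is simple, but its proof has many parts. Since a node may have infinitely many children, the lower bound in~\cite{WY26} first uses privacy to bound a Helly number, then converts trees of bounded degree into binary trees, and then encodes the interior point problem in random leaves. It relies on two lower bounds for that problem, both derived from the fingerprinting codes of~\cite{BNSV15}. The upper bound attaches a sequence of ranks to each set, orders these sequences by an alternating rule, and follows the resulting blocks across neighboring datasets. We ask:

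\begin{center}
\emph{Is there a direct route between nested branching and privacy?}
\end{center}

\subsection{Main Results}

We give such a route and use it to reprove the characterization. As in~\cite{WY26}, the example space is countable, the class may be uncountable, the generator must succeed with probability one, and privacy must hold on all inputs.

\begin{theorem}[\cite{WY26}]
\label{thm:main}
A language class $\C$ is privately uniformly generatable if and only if $\cd(\C)<\infty$ and $\nbd(\C)<\infty$.
\end{theorem}

Each direction comes with a quantitative bound. Below, $\h(\C)$ is the finite-intersection Helly number, which is at most $\nbd(\C)+1$ (Lemma~\ref{lem:helly}).

\begin{theorem}
\label{thm:upper}
Suppose $\cd(\C)$ and $\nbd(\C)$ are finite, $0<\varepsilon\le1$, and $0<\delta<1$. Then $\C$ has an $(\varepsilon,\delta)$-differentially private uniform generator for every sample size
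\[
n\ge\cd(\C)+1+\frac{4\,\h(\C)\,2^{\nbd(\C)}}{\varepsilon}\ln\left(1+\frac{4\varepsilon}{\delta}\right).
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
Suppose $\C$ has an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n\ge1$, where $0\le\varepsilon<\infty$ and $0\le\delta<1/n$. Then $n\ge\cd(\C)+1$ and $\nbd(\C)<\infty$. If moreover $\varepsilon\le1$ and $\delta\le1/(2n)$, then $n=\Omega(\log^*\nbd(\C))$.
\end{theorem}

These statements contain Theorems~1.2 and~1.3 of~\cite{WY26}. The upper bound there has the factor $\nbd(\C)+\log(1/(\varepsilon\delta))$ in place of our logarithm, and the lower bound assumes $\delta\le1/(12n)$. Wang and Ye also prove $n\ge\h(\C)$ as a step toward their lower bound. We do not need this inequality, but we recover it in Corollary~\ref{cor:helly}.

\subsection{Related Work}

\paragraph*{Language Generation.}
The model is due to Kleinberg and Mullainathan~\cite{KM24}, and other private versions of it are studied in~\cite{MVYZ26,LHJG26}. The closest work is~\cite{WY26}, and our upper bound keeps its plan. Ranks, cores and their iteration, the Helly bound, interlacing robust closures, selection by block length, and the random removal of input examples all come from that paper. Our contribution in this direction is a shorter way to carry the plan out. Our lower bound takes a different route, although building a chain adaptively against the generator is an idea from \cite[Lemma~6.5]{WY26}. There it is applied to a family whose finite subfamilies all have infinite intersection. Our Lemma~\ref{lem:evade} makes it work in every class of large dimension.

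\paragraph*{Private Learning.}
Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} proved the $\log^*$ lower bound for the interior point problem. Ramsey's theorem was applied to private learning of thresholds by Bun~\cite{Bun16} and by Alon, Livni, Malliaris, and Moran~\cite{ALMM19}. Dharangutte and Sanyal~\cite{DS26} reach $\delta$ of order $1/n$ by coloring each tuple with a single index and then varying the example at that index. Section~\ref{sec:ramsey} is an argument of this kind, ending with a standard packing step~\cite{HT10}. We claim no novelty for the method.

\paragraph*{Private Selection.}
Our selection step is a variant of the exponential mechanism~\cite{MT07} restricted to candidates of positive score, as in~\cite{BNS13,GKM20,WY26}. Robust closures are analogous to Tukey depth regions, and the proof that they are infinite is the usual derivation of the centerpoint theorem from Helly's theorem. See~\cite{BMNS19,AAS26} for related uses of depth in private algorithms.

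\section{Technical Overview}

Call an intersection of languages \emph{closed}. The rank of an infinite closed set is the largest depth of a nested branching tree rooted at it. We use trees only to obtain a recursion: a set of rank at least $r$ has rank at least $r+1$ exactly when its closed subsets of rank at least $r$ have finite intersection.

\subsection{Upper Bound}

We partition the infinite closed sets into \emph{cells}, independently of the data. Each cell has infinite intersection, each cell contains everything sandwiched between two of its members, and a chain meets at most $2^{\nbd(\C)}$ cells. A dataset gives a chain $Q_0\supseteq Q_1\supseteq\cdots$, where $Q_t$ is the intersection of the languages containing at least $n-t$ of its points. Apart from the two ends, each term of a neighbor's chain is sandwiched between the adjacent terms of this one. Hence the number of terms in a cell changes by at most two. We select a cell privately according to this number and generate from its intersection. Since the intersection does not depend on the data, no separate stability argument is needed for it.

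\subsection{Lower Bound}

Let $Z$ be a random infinite set, and let $K$ have rank $r+1$. Then $K$ has $r+1$ closed subsets of rank at least $r$ whose intersection is finite. They cannot all contain $Z$, so passing to one of them multiplies the probability of containing $Z$ by at most $r/(r+1)$. These factors telescope, and they do not depend on the degrees in the tree.

We apply this to the outputs of a generator. The result is a long chain $K_1\supseteq K_2\supseteq\cdots$ with points $x_j\in K_j$ such that the output on any sample of these points probably leaves the chain between the first and last indices of the sample. By Ramsey's theorem, we may assume that with noticeable probability it leaves next to the $k$th sample point, for a fixed $k$. Moving that one point contradicts privacy.

\section{Preliminaries}

Throughout, $\X$ is a countable set and $\C$ is a nonempty family of infinite subsets of $\X$, called languages. The set of entries of a dataset $S\in\X^n$ is $\hat S$. Random subsets of $\X$ are measurable with respect to the product $\sigma$-algebra. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The quantity $\log^*x$ counts how often $\log$ must be applied to bring $x$ down to at most $1$.

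\subsection{Uniform Language Generation}

\begin{definition}[Uniform Generator]
A randomized algorithm $\A$ on $\X^n$ is a uniform generator for $\C$ with sample size $n$ if, whenever $S$ lists $n$ distinct points of some $L\in\C$, the output $\A(S)$ is almost surely an infinite subset of $L\setminus\hat S$.
\end{definition}

A set is \emph{closed} if it is the intersection of a nonempty subfamily of $\C$. Any nonempty family of closed sets has a closed intersection. The family of infinite closed sets is denoted by $\CC$.

\begin{definition}[Closure Dimension~\cite{RLT25}]
$\cd(\C)$ is the supremum of the sizes of the finite closed sets, and is $-1$ if there are none.
\end{definition}

In~\cite{RLT25,WY26} this is phrased through samples whose closure, the least closed set containing them, is finite. The two forms agree because a finite closed set is its own closure.

\subsection{Differential Privacy}

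\begin{definition}[Differential Privacy~\cite{DMNS06}]
Two datasets in $\X^n$ are neighbors if they differ in at most one entry. An algorithm $\A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$.
\end{definition}

Following~\cite{WY26}, we call $\C$ \emph{privately uniformly generatable} if for all large $n$ it has a $(1,\delta_n)$-differentially private uniform generator with sample size $n$, where $\delta_n=o(1/n)$.

\subsection{Ramsey's Theorem}

Let $\twr_1(x)=x$ and $\twr_{t+1}(x)=2^{\twr_t(x)}$. We use the following classical bound, in the form stated in~\cite{ALMM19}.

\begin{theorem}[Erd\H{o}s--Rado~\cite{ER52}]
\label{thm:ramsey}
Let $s>t\ge2$ and $q\ge2$ be integers, and let $N\ge\twr_t(3sq\log q)$. For every coloring of the $t$-element subsets of $[N]$ with at most $q$ colors, there is an $s$-element subset of $[N]$ whose $t$-element subsets all have the same color.
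\end{theorem}

\section{Nested Branching and the Helly Property}

The notions in this section were introduced in~\cite{WY26}.

\begin{definition}[Rank and Nested Branching Dimension]
A nested branching tree of depth $r\ge1$ is a rooted tree, with arbitrary degrees and labels in $\CC$, in which every maximal path from the root has $r$ nodes. At each internal node, the labels of the children must be subsets of the node's label and must have finite intersection. The rank $\rho(K)$ of $K\in\CC$ is the supremum of the depths of such trees with root label $K$, and $\nbd(\C)=\sup_{K\in\CC}\rho(K)$.
\end{definition}

We give finite closed sets rank $0$. For a closed set $K$ and an integer $r\ge1$, put
\[
\F_r(K)=\{H\in\CC:H\subseteq K,\ \rho(H)\ge r\}.
\]

\begin{fact}
\label{fact:rank}
Rank is monotone under inclusion. If $\rho(K)\ge r\ge1$, then $\rho(K)\ge r+1$ if and only if $\bigcap\F_r(K)$ is finite.
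\end{fact}
\begin{proof}
A root label can always be enlarged, which gives monotonicity. By truncation, a set has rank at least $r$ exactly when it roots a tree of depth $r$. In a tree of depth $r+1$ rooted at $K$, the children of the root have labels in $\F_r(K)$, so $\bigcap\F_r(K)$ is finite. Conversely, if this intersection is finite, hang a tree of depth $r$ for each member of $\F_r(K)$ below a root labeled $K$.
\end{proof}

When $\rho(K)=r$ with $1\le r<\infty$, the \emph{core} of $K$ is
\[
\core(K)=\bigcap\F_r(K).
\]
By Fact~\ref{fact:rank}, it is an infinite closed subset of $K$.

\begin{definition}[Finite-Intersection Helly Number]
$\h(\C)$ is the least $h\ge1$ such that every nonempty family of languages with finite intersection has a nonempty subfamily of size at most $h$ with finite intersection. It is $\infty$ if there is no such $h$.
\end{definition}

\begin{lemma}
\label{lem:helly}
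Let $\F$ be a nonempty family of closed sets with finite intersection, and let $K$ be a closed set of finite rank. Then $K$ can be made finite by intersecting it with at most $\rho(K)$ members of $\F$. In particular, $\h(\C)\le\nbd(\C)+1$.
\end{lemma}
\begin{proof}
If $K$ is infinite, so is $\core(K)$, and some $F\in\F$ does not contain $\core(K)$. Then $\rho(K\cap F)<\rho(K)$ by the definition of the core. Repeat until the rank is $0$. For the last claim, start with any $K\in\F$.
\end{proof}

\section{Upper Bound}

We now prove Theorem~\ref{thm:upper}. Write $c=\cd(\C)$, $d=\nbd(\C)$, and $h=\h(\C)$, and set
\[
M=2^d,\qquad N=\left\lceil\frac{4M}{\varepsilon}\ln\left(1+\frac{4\varepsilon}{\delta}\right)\right\rceil.
\]
The assumption on $n$ gives $n-ht>c$ for all integers $0\le t<N$.

\subsection{Cells}

A \emph{chain} is a family of sets that is totally ordered by inclusion.

\begin{lemma}
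\label{lem:cells}
The family $\CC\cup\{\X\}$ can be partitioned into cells with the following properties.
\begin{enumerate}
\item[(a)] The members of each cell have infinite intersection.
\item[(b)] If $H\subseteq J\subseteq K$ are in the family and $H,K$ lie in the same cell, then $J$ lies in that cell.
\item[(c)] Every chain meets at most $M$ cells.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $r$, we partition the members of $\CC$ of rank at most $r$ so that (a) and (b) hold and every chain meets at most $2^r-1$ cells. For $r=0$ there is nothing to partition. For $r\ge1$, keep the old cells, and \emph{put two sets of rank $r$ in the same new cell if their cores are equal or lie in the same old cell}. Every set contains its core, so (a) holds.

Let $H\subseteq K$ both have rank $r$. Then $\F_r(H)\subseteq\F_r(K)$, so
\begin{equation}
\label{eq:reverse}
\core(K)\subseteq\core(H)\subseteq H.
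\end{equation}
If in addition $\core(K)$ has rank $r$, then it belongs to $\F_r(H)$, and the two cores are equal.

For (b), let $H\subseteq J\subseteq K$ with $H,K$ in the same new cell. Then $J$ has rank $r$, and $\core(K)\subseteq\core(J)\subseteq\core(H)$ by~\eqref{eq:reverse}. So the three cores are equal or, by induction, lie in the same old cell.

For the count, consider the members of rank $r$ in a chain. Their cores form a chain by~\eqref{eq:reverse}. This chain of cores meets at most $2^{r-1}-1$ old cells, and by the remark after~\eqref{eq:reverse} it contains at most one set of rank $r$. The original chain therefore meets at most $2^{r-1}$ new cells, in addition to at most $2^{r-1}-1$ old ones.

After step $d$, add the cell $\{\X\}$ if $\X\notin\CC$.
\end{proof}

\subsection{Robust Closures}

For any $S\in\X^n$ and $0\le t<N$, define
\[
Q_t(S)=\bigcap\{L\in\C:\lvert L\cap\hat S\rvert\ge n-t\},
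\]
where the intersection of no languages is $\X$. Replacing an entry of $S$ changes $\lvert L\cap\hat S\rvert$ by at most one. Hence, for neighbors $S,S'$,
\begin{equation}
\label{eq:interlace}
Q_t(S)\subseteq Q_s(S')\qquad\text{whenever }s<t.
\end{equation}
Taking $S'=S$ shows that the sets $Q_t(S)$ form a chain.

\begin{lemma}
\label{lem:infinite}
Every $Q_t(S)$ belongs to $\CC\cup\{\X\}$.
\end{lemma}
\begin{proof}
Take between $1$ and $h$ of the languages defining $Q_t(S)$. The first contains at least $n-t$ points of $\hat S$, and each of the others misses at most $t$ points of $\hat S$. Their intersection has at least $n-ht>c$ points, so it is infinite. By the definition of $h$, the set $Q_t(S)$ is infinite as well.
\end{proof}

The \emph{score} $\lambda_S(P)$ of a cell $P$ is the number of indices $t$ with $Q_t(S)\in P$. The scores sum to $N$ by Lemma~\ref{lem:infinite}, and at most $M$ of them are nonzero by Lemma~\ref{lem:cells}(c).

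\begin{lemma}
\label{lem:score}
For neighbors $S,S'$ and every cell $P$, we have $\lambda_S(P)\le\lambda_{S'}(P)+2$.
\end{lemma}
\begin{proof}
Assume $\lambda_S(P)>0$, and let $t_0$ and $t_1$ be the first and last indices with $Q_t(S)\in P$. For $t_0<t<t_1$, we have $Q_{t_1}(S)\subseteq Q_t(S')\subseteq Q_{t_0}(S)$ by~\eqref{eq:interlace}. Lemma~\ref{lem:cells}(b) gives $Q_t(S')\in P$.
\end{proof}

\subsection{Private Selection}

On input $S$, draw a cell $P$ with probability proportional to
\[
w_S(P)=e^{\varepsilon\lambda_S(P)/4}-1.
\]
Subtracting $1$ ensures that a cell of score zero is never drawn.

\begin{lemma}
\label{lem:select}
The choice of $P$ is $(\varepsilon,\delta/2)$-differentially private.
\end{lemma}
\begin{proof}
Write $w_S(O)$ for the weight of a set $O$ of cells and $W_S$ for the total weight. Pad the nonzero scores with zeros to a list of length $M$. Convexity gives $W_S\ge M(e^{\varepsilon N/(4M)}-1)\ge4\varepsilon M/\delta$.

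Let $S,S'$ be neighbors and put $a=e^{\varepsilon/2}$. By Lemma~\ref{lem:score}, $w_S(P)\le a\,w_{S'}(P)+a-1$. Summing over the at most $M$ cells of $O$ with $w_S(P)>0$ gives
\[
w_S(O)\le a\,w_{S'}(O)+(a-1)M.
\]
Likewise $W_{S'}\le aW_S+(a-1)M$. Let $p$ and $p'$ be the probabilities of drawing a cell of $O$ on inputs $S$ and $S'$. Then
\[
pW_S\le ap'W_{S'}+(a-1)M\le a^2p'W_S+(a^2-1)M.
\]
Since $a^2-1=e^\varepsilon-1\le2\varepsilon$, dividing by $W_S$ yields $p\le e^\varepsilon p'+\delta/2$.
\end{proof}

\subsection{Excluding Input Examples}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b=\lceil8n/\delta\rceil$. For each cell $P$, fix in advance a partition of the infinite set $\bigcap P$ into $b$ infinite parts. The generator draws $P$ as above, picks one of these parts $B$ uniformly, and outputs $B\setminus\hat S$.

The output is infinite and avoids $\hat S$. If $S$ lists $n$ distinct points of $L\in\C$, then every $Q_t(S)$ is a subset of $L$. The drawn cell contains some $Q_t(S)$, so $B\subseteq\bigcap P\subseteq L$.

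By Lemma~\ref{lem:select} and post-processing, $B$ is $(\varepsilon,\delta/2)$-differentially private. On every input, at most $n$ of the parts meet $\hat S$, so the output differs from $B$ with probability at most $n/b$. Passing from $B$ to the output therefore adds at most $(1+e^\varepsilon)n/b\le\delta/2$ to the second privacy parameter.
\end{proof}

\section{Lower Bound}

In this section, $\A$ is a uniform generator for $\C$ with sample size $n$. We start with a basic observation from~\cite{RLT25,WY26}.

\begin{lemma}
\label{lem:contain}
If $S$ lists $n$ distinct points of a closed set $K$, then $\A(S)$ is almost surely an infinite subset of $K$. In particular, $n\ge\cd(\C)+1$.
\end{lemma}
\begin{proof}
Each $x\notin K$ is missed by some language containing $K$, so $\Pr[x\in\A(S)]=0$. There are countably many such $x$, and the output is almost surely infinite by definition. It follows that no finite closed set has $n$ or more points.
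\end{proof}

\subsection{Evading a Random Set}

The next lemma is the main new step. It involves neither the generator nor privacy, and it allows $\rho(K)=\infty$.

\begin{lemma}
\label{lem:evade}
Let $Z$ be an almost surely infinite random subset of $\X$, and write $p(H)=\Pr[Z\subseteq H]$. For every closed set $K$ and all integers $1\le r\le R\le\rho(K)$, some $H\in\F_r(K)$ satisfies
\[
p(H)\le\frac rR\,p(K).
\]
\end{lemma}
\begin{proof}
If $R=r$ or $p(K)=0$, take $H=K$. The ratios telescope, so it is enough to treat $R=r+1$ and $p(K)>0$.

By Fact~\ref{fact:rank}, the family $\F=\F_r(K)$ has finite intersection. As $\X$ is countable, some sequence $H_1,H_2,\ldots$ in $\F$ has the same intersection. The sets $G_j=H_1\cap\dots\cap H_j$ decrease to a finite set, so $p(G_j)\to0$. If they all belong to $\F$, take $H=G_j$ for a large $j$.

Otherwise there is a $j$ with $G_j\in\F$ and $\rho(G_j\cap H_{j+1})\le r-1$. By Lemma~\ref{lem:helly}, at most $r-1$ further members of $\F$ make $G_j\cap H_{j+1}$ finite. Allowing repetitions, we obtain $r+1$ sets $F_0,\dots,F_r\in\F$ with finite intersection. At most $r$ of them contain $Z$, and none does unless $Z\subseteq K$. Hence $\sum_{i=0}^rp(F_i)\le r\,p(K)$, and one of the $F_i$ is as required.
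\end{proof}

\subsection{From Branching to a Chain}

Given points $x_1,x_2,\ldots$ and a set of indices $I=\{i_1<\dots<i_n\}$, write $S_I=(x_{i_1},\dots,x_{i_n})$.

\begin{lemma}
\label{lem:chain}
Let $N\ge n$, $0<\eta<1$, and $b=\lceil N^n/\eta\rceil$. If $\nbd(\C)\ge b^N$, then there are closed sets $K_1\supseteq\dots\supseteq K_N$ and distinct points $x_j\in K_j$ such that, for every $n$-element set $I\subseteq[N]$ and every $j\in[N]$,
\[
\Pr[\A(S_I)\subseteq K_j]=1\quad\text{if }j\le\min I,
\qquad
\Pr[\A(S_I)\subseteq K_j]\le\eta\quad\text{if }j>\max I.
\]
\end{lemma}
\begin{proof}
We maintain $\rho(K_j)\ge b^{N-j}$, starting from any $K_1$ of rank at least $b^{N-1}$. Given $K_j$, which is infinite, choose a new point $x_j\in K_j$. If $j<n$, put $K_{j+1}=K_j$. If $n\le j<N$, let $Z=\A(S_I)$ for a uniformly random $n$-element set $I\subseteq[j]$. All chosen points lie in $K_1$, so $Z$ is almost surely infinite. Lemma~\ref{lem:evade} gives a closed set $K_{j+1}\subseteq K_j$ of rank at least $b^{N-j-1}$ with $\Pr[Z\subseteq K_{j+1}]\le1/b$. There are at most $N^n$ choices of $I$, so each of them satisfies
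\[
\Pr[\A(S_I)\subseteq K_{j+1}]\le N^n/b\le\eta.
\]
This proves the second property. The first follows from Lemma~\ref{lem:contain}, since the entries of $S_I$ lie in $K_j$ when $j\le\min I$.
\end{proof}

\subsection{Privacy Bounds the Length of the Chain}
\label{sec:ramsey}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\A$ be $(\varepsilon,\delta)$-differentially private with $\delta<1/n$. Lemma~\ref{lem:contain} gives $n\ge\cd(\C)+1$. Put
\[
\eta=\frac{1-n\delta}{2},\qquad m=\left\lfloor\frac{ne^\varepsilon}{\eta}\right\rfloor+1.
\]
Let $N$ be the least integer allowed by Theorem~\ref{thm:ramsey} for $t=2n+1$, $s=2n-2+3m$, and $q=n+1$. We claim that
\begin{equation}
\label{eq:bound}
\nbd(\C)<\lceil N^n/\eta\rceil^N.
\end{equation}
Suppose not, and take the sets and points of Lemma~\ref{lem:chain}.

Consider a subset $\{j_0<i_1<j_1<\dots<i_n<j_n\}$ of $[N]$, and let $I=\{i_1,\dots,i_n\}$. The probability that $\A(S_I)\subseteq K_{j_k}$ is $1$ for $k=0$ and at most $\eta$ for $k=n$. Since the sets are nested, some $k\in[n]$ satisfies
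\begin{equation}
\label{eq:jump}
\Pr\bigl[\A(S_I)\subseteq K_{j_{k-1}}\text{ and }\A(S_I)\not\subseteq K_{j_k}\bigr]\ge\frac{1-\eta}{n}=\delta+\frac\eta n.
\end{equation}
Color the subset with the least such $k$. Theorem~\ref{thm:ramsey} provides $s$ indices whose $(2n+1)$-element subsets all have the same color $k$.

Fix the first $2(k-1)$ and the last $2(n-k)$ of these indices, and cut the remaining $3m$ into $m$ consecutive triples. Each triple can serve as $(j_{k-1},i_k,j_k)$ alongside the fixed indices. For the $u$th triple, let $S^{(u)}$ and $E_u$ be the dataset and the output event in~\eqref{eq:jump}. The datasets $S^{(u)}$ differ only in their $k$th entry. The events $E_u$ are pairwise disjoint, because each says that the first $j$ for which the output is not contained in $K_j$ lies in its own interval $(j_{k-1},j_k]$. Thus $\Pr[\A(S^{(1)})\in E_u]\le1/m$ for some $u$, and privacy gives
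\[
\delta+\frac\eta n\le\Pr[\A(S^{(u)})\in E_u]\le\frac{e^\varepsilon}{m}+\delta.
\]
This contradicts the choice of $m$. So~\eqref{eq:bound} holds, and $\nbd(\C)$ is finite.

If $\varepsilon\le1$ and $\delta\le1/(2n)$, then $\eta\ge1/4$ and $s,q=O(n)$, so $\log^*N=O(n)$. By~\eqref{eq:bound} and $n\le N$, we have $\nbd(\C)<(4N^N)^N$. Therefore $\log^*\nbd(\C)\le\log^*N+O(1)=O(n)$.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\C$ is privately uniformly generatable, then $\delta_n<1/n$ for some $n$, and both dimensions are finite by Theorem~\ref{thm:lower}. Conversely, suppose both are finite. For all large $n$, Theorem~\ref{thm:upper} applies with $\varepsilon=1$ and
\[
\delta_n=4\left(\exp\left(\frac{n-\cd(\C)-1}{4\,\h(\C)\,2^{\nbd(\C)}}\right)-1\right)^{-1}=o(1/n).\qedhere
\]
\end{proof}

Finally, we recover the additional inequality in \cite[Theorem~6.1]{WY26}. Only the finite case of their argument is now needed, and we give it in condensed form.

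\begin{corollary}[\cite{WY26}]
\label{cor:helly}
If $\A$ is $(\varepsilon,\delta)$-differentially private with $\delta<1/n$, then $n\ge\h(\C)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:helly}, any family of languages with finite intersection has a finite subfamily with finite intersection. Let $L_0,\dots,L_r$ be a minimal one, and suppose $r\ge n$. By minimality, there are distinct points $x_0,\dots,x_n$ with $x_i\in\bigcap_{j\ne i}L_j$. Let $S=(x_1,\dots,x_n)$. For $j\notin[n]$, we have $\A(S)\subseteq L_j$ almost surely. For $j\in[n]$, replacing $x_j$ by $x_0$ gives a sample from $L_j$, so $\Pr[\A(S)\not\subseteq L_j]\le\delta$. With probability at least $1-n\delta>0$, the infinite set $\A(S)$ then lies in every $L_j$, which is impossible.
\end{proof}

\section{Discussion}

\paragraph*{The role of privacy.}
The proof of Theorem~\ref{thm:lower} uses privacy in a single inequality. The chain of Lemma~\ref{lem:chain} exists for every uniform generator, private or not. It shows that, on a class of large nested branching dimension, any generator solves the interior point problem on a large domain.

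\paragraph*{Remaining gap.}
Our upper bound is still exponential in $\nbd(\C)$, and our lower bound is still of order $\log^*\nbd(\C)$. We do not resolve the question, raised in~\cite{WY26}, of the optimal dependence on $\nbd(\C)$ and $\h(\C)$. In our proof the exponential factor enters only through the number of cells that a chain can meet in Lemma~\ref{lem:cells}.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system (Claude).

\begin{thebibliography}{MVYZ26}

\bibitem[AAS26]{AAS26}
M.~Afzali, H.~Ashtiani, and A.~Smith.
Private evaluation of high-dimensional functions.
arXiv:2610.24477, 2026.

\bibitem[ALMM19]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran.
Private PAC learning implies finite Littlestone dimension.
In \emph{STOC}, 2019. arXiv:1806.00949.

\bibitem[BMNS19]{BMNS19}
A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer.
Private center points and learning of halfspaces.
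In \emph{COLT}, 2019.

\bibitem[BNS13]{BNS13}
A.~Beimel, K.~Nissim, and U.~Stemmer.
Private learning and sanitization: Pure vs.\ approximate differential privacy.
In \emph{APPROX-RANDOM}, 2013.

\bibitem[BNSV15]{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan.
Differentially private release and learning of threshold functions.
In \emph{FOCS}, 2015. arXiv:1504.07553.

\bibitem[Bun16]{Bun16}
M.~Bun.
\emph{New Separations in the Complexity of Differential Privacy}.
PhD thesis, Harvard University, 2016.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DS26]{DS26}
P.~Dharangutte and A.~Sanyal.
New lower bounds for private PAC learning.
arXiv:2610.41980, 2026.

\bibitem[ER52]{ER52}
P.~Erd\H{o}s and R.~Rado.
Combinatorial theorems on classifications of subsets of a given set.
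\emph{Proceedings of the London Mathematical Society} (3), 2:417--439, 1952.

\bibitem[GKM20]{GKM20}
B.~Ghazi, R.~Kumar, and P.~Manurangsi.
Differentially private clustering: Tight approximation ratios.
In \emph{NeurIPS}, 2020. arXiv:2008.08007.

\bibitem[HT10]{HT10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In \emph{STOC}, 2010.

\bibitem[KM24]{KM24}
J.~Kleinberg and S.~Mullainathan.
Language generation in the limit.
In \emph{NeurIPS}, 2024.

\bibitem[LHJG26]{LHJG26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao.
On the price of privacy for language identification and generation.
arXiv:2604.07238, 2026.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[MVYZ26]{MVYZ26}
A.~Mehrotra, G.~Velegkas, X.~Yu, and F.~Zhou.
Differentially private language generation and identification in the limit.
arXiv:2604.08504, 2026.

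\bibitem[RLT25]{RLT25}
V.~Raman, J.~Li, and A.~Tewari.
Generation through the lens of learning theory.
In \emph{COLT}, 2025.

\bibitem[WY26]{WY26}
D.~Wang and P.~Ye.
Private uniform language generation.
arXiv:2611.00797, 2026.

\end{thebibliography}

\end{document}
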